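\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption SRD($k$)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pto}{\to_{\mathbb{P}}}
\newcommand{\dto}{\to_{\mathrm{d}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\leb}{\operatorname{leb}}

\begin{document}

\title{Regression Discontinuity Designs Using Covariates\\ That May Be Imbalanced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calonico, Cattaneo, Farrell and Titiunik proved that the covariate-adjusted regression discontinuity statistic is asymptotically normal provided that no covariate jumps at the cutoff. We allow up to $k$ of the $d$ covariates to jump by arbitrary amounts, without knowing which ones do. A winsorized adjustment retains the same normal limit and the same variance, uniformly over the jumps, when the $k^2$ largest adjustment coefficients have vanishing Euclidean norm. This condition is also necessary. For every $k$ we construct a uniformly valid confidence interval whose excess length over the balanced benchmark is of the smallest possible order, and we characterize when covariates can shorten the unadjusted interval at all. For fixed $d$, it suffices that one covariate correlated with the outcome be balanced, even if its identity is unknown. With many equally important covariates, the adjustment keeps its full value when $k/\sqrt d\to0$ and has no value when $k/\sqrt d\to\infty$.
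\end{abstract}

\section{Introduction}\label{sec:intro}

In a Regression Discontinuity (RD) design, treatment is assigned when a score crosses a known cutoff, and the effect of interest is the jump of the mean outcome at that point \citep{HTV,Lee}. Only units near the cutoff are informative, so estimates are often imprecise and researchers add covariates to reduce their variance.

The standard justification is due to \citet{CCFT}, henceforth CCFT. Their Theorem 2 states that the covariate-adjusted, robust bias-corrected $t$-statistic is asymptotically standard normal. Its one substantive hypothesis on the covariates is \emph{balance}: the vector $\tau_Z$ of jumps in their conditional means must be exactly zero. The unadjusted estimator needs no such hypothesis. A single covariate that was recorded after treatment, or is measured differently for treated units, can make the adjusted estimator inconsistent in an otherwise valid design. Placebo tests do not settle the matter, because a jump of the size of one standard error is often missed and still shifts the $t$-statistic.

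We replace balance by the assumption that at most $k$ of the $d$ covariates jump. The researcher supplies the bound $k$. The identities and sizes of the jumps are unrestricted and may change with the sample size. The dimension $d$ may be fixed, as in CCFT, or may grow almost as fast as the effective sample size. We obtain three results.

First, the conclusion of CCFT's theorem continues to hold, with the same variance, for an estimator that caps the contribution of each covariate. The condition is that the $k^2$ largest adjustment coefficients have vanishing Euclidean norm (Theorem~\ref{thm:normal}). The case $k=0$ with fixed $d$ is CCFT's setting.

Second, for every $k$ there is a uniformly valid confidence interval that is asymptotically no longer than the unadjusted one (Theorem~\ref{thm:ci}). Its length is controlled by two explicit indices. One bounds the loss relative to CCFT's interval under balance, and the other guarantees a gain relative to the unadjusted interval.

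Third, these results are sharp (Theorem~\ref{thm:lower}). The first index gives the exact order of the unavoidable loss, so the $k^2$ condition is necessary. When the second index vanishes, no gain is possible. As in CCFT, efficiency is compared at a given bandwidth.

The paper is related to three strands of the literature. The first extends CCFT to high-dimensional covariates \citep{KR,AOS}, to machine-learning adjustments \citep{NOR}, and to nonlinear estimands and kink designs \citep{MSY}. The validity results in all of these papers assume that every covariate used is balanced. \citet{FH} allow the covariate distribution to jump, but then target a different parameter. The closest RD result we know is that of \citet{MY}, who study the coverage of empirical likelihood under small imbalances that shrink with the sample size. We know of no earlier RD procedure that gains precision uniformly over jumps of unrestricted size.

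The second strand concerns moment conditions that may be false. \citet{AK} assume a bound on the size of the violation, whereas we bound only the number of violations. Consistent moment selection \citep{Liao} gives oracle efficiency at each fixed distribution but not uniformly. With invalid instruments, identification rests on conditions such as a valid majority \citep{Kang,Guo}. Here the unadjusted estimator already identifies the effect, and no majority is needed. Capping an adjustment to limit its bias is the limited-translation idea of \citet{EM}; see also \citet{Bickel} and \citet{AKS}.

The third strand is mathematically the closest. The bias caused by imbalance is a linear functional of a sparse vector. Minimax rates for such functionals under independent noise were obtained by \citet{CL} and \citet{CCTs} for equal loadings, where the threshold $\sqrt d$ appears, and by \citet{XH} for general loadings. Our first index is an analogue of their rates, and we claim no novelty for that order of magnitude in the Gaussian sequence model. Our contributions are its role in the length of intervals for the treatment effect, the criterion for beating the unadjusted interval, and feasible procedures under four moments with correlated covariates and unknown coefficients.

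Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:inf} gives the main results. Section~\ref{sec:ex} works out three special cases and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Sharp RD Designs with Imbalanced Covariates}\label{sec:setup}

We observe independent copies $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, of an outcome, a score and a vector of $d\ge1$ covariates. Units with $X_i\ge0$ are treated. Write $S_i=(Y_i,Z_i')'$, with coordinates numbered $0,\dots,d$, and let $\tau_S=(\tau,\tau_Z')'$ be the jump of $\E[S_i|X_i=x]$ at zero. Under the usual continuity condition on potential outcomes, $\tau$ is the average treatment effect at the cutoff, whatever the value of $\tau_Z$.

The kernel $K$ is even, bounded, zero outside $[-1,1]$, and positive and continuous on $(0,1)$. We use one bandwidth $h$ for both estimation and bias correction, as in the confidence interval displayed by CCFT. The bias-corrected local linear estimator then equals the local quadratic estimator \citep[Remark 7]{CCT}. Applying it to each coordinate of $S_i$ gives
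\[
\hat\tau_S=(\hat\tau_Y,\hat\tau_Z')'=\sum_{i=1}^n w_iS_i,\qquad \hat\nu^2=\sum_{i=1}^n w_i^2,
\]
where the weights depend only on the scores and vanish when $|X_i|>h$. CCFT's bias-corrected estimator is $\hat\tau_Y-\tilde\gamma'\hat\tau_Z$, where $\tilde\gamma$ is the coefficient on $Z_i$ in their local regression.

\subsection{Notation and Regularity Conditions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_i=S_i-\E[S_i|X_i]$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The absolute entries of $v\in\R^d$ in decreasing order are $v_{(1)}\ge v_{(2)}\ge\cdots$, with $v_{(j)}=0$ for $j>d$.

\begin{assumption}
There are constants $M\ge1$ and $x_0>0$ such that the following hold for $0<\pm x\le x_0$.
\begin{enumerate}
\item[(a)] The density $f$ of $X_i$ does not depend on $n$, and is continuous and positive at zero.
\item[(b)] $|\E[S_i|X_i=x]-p_\pm(x)|\le M\sqrt d\,|x|^3$ for some vectors $p_\pm$ of quadratic polynomials.
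\item[(c)] $\|\V[S_i|X_i=x]-\Sigma_\pm\|\le M|x|$, where $\Sigma_\pm$ have eigenvalues in $[1/M,M]$.
\item[(d)] $\E[(v'e_i)^4|X_i=x]\le3M^2$ for every unit vector $v$.
\item[(e)] $\tau_Z$ is $k$-sparse.
\end{enumerate}
In addition, $h\to0$, $d\log(d+1)/(nh)\to0$ and $dnh^7\to0$.
\end{assumption}

For fixed $d$, parts (a)--(d) follow from CCFT's Assumption SRD, and the rate conditions reduce to theirs, $nh\to\infty$ and $nh^7\to0$. Their balance hypothesis is part (e) with $k=0$. The integers $d$ and $k$, and the law of $S_i$ given $X_i$, may depend on $n$. Limits are taken along an arbitrary sequence of distributions that satisfy the assumption with the same $f$, $M$ and $x_0$, so our conclusions are uniform. Nothing is assumed about $\E[Y_i|X_i,Z_i]$.

Let $\Sigma=(\Sigma_++\Sigma_-)/2$, partitioned according to $(Y,Z)$, and put
\[
\sigma^2=\Sigma_{YY},\qquad \beta=\Sigma_{ZY},\qquad \gamma=\Sigma_{ZZ}^{-1}\beta,\qquad \omega^2=\sigma^2-\beta'\gamma .
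\]
The vector $\gamma$ is CCFT's adjustment coefficient. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. To first order, the unadjusted interval has half-length $z\sigma\hat\nu$, and CCFT's interval under balance has half-length $z\omega\hat\nu$. These are our two benchmarks.

Finally, let $r(u)=(1,u,u^2)'$ and $H=\int_0^1r(u)r(u)'K(u)\,du$, and define
\[
\kappa(u)=\sgn(u)\,(1,0,0)H^{-1}r(|u|)K(u),\qquad \nu_n^2=\frac{1}{nhf(0)}\int_{-1}^1\kappa(u)^2du .
\]

\section{Estimation with Imbalanced Covariates}\label{sec:est}

We estimate $\Sigma$ from units just outside the window, so no observation has to be withheld from $\hat\tau_S$. Sort the units with $h<X_i\le2h$ by score and group them into consecutive quadruples. For each quadruple, choose a unit vector $(u_i)$, depending only on the scores, such that $\sum u_ir(X_i)=0$, and form the contrast $D=\sum u_iS_i$. Let $\hat\Sigma_+$ be the average over quadruples of
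\[
DD'\,\mathbf 1\{|D|^2\le B_n\},\qquad B_n=\{dnh/\log(d+1)\}^{1/2}.
\]
Define $\hat\Sigma_-$ in the same way on the left, and set $\hat\Sigma=(\hat\Sigma_++\hat\Sigma_-)/2$. A hat on $\sigma$, $\beta$, $\gamma$, $\omega$ or the indices below means evaluation at $\hat\Sigma$. Procedures may be defined arbitrarily on the event, of vanishing probability, that a required inverse does not exist.

\begin{lemma}[Representation]\label{lem:rep}
Under Assumption SRD($k$),
\[
\frac{\hat\tau_S-\tau_S}{\hat\nu}=b+\xi,\qquad \xi=\sum_i\frac{w_i}{\hat\nu}e_i,
\]
where $b$ depends only on the scores and $|b|\pto0$. Let $\Sigma_n$ be the variance of $\xi$ given the scores. Then $\|\Sigma_n-\Sigma\|\pto0$, $\|\hat\Sigma-\Sigma\|\pto0$, $\hat\nu/\nu_n\pto1$, and $\max_i|w_i|/\hat\nu=O_\P((nh)^{-1/2})$.
\end{lemma}

Define the \emph{loss index} $\varrho=\varrho(\gamma)\ge0$ as the unique solution of
\begin{equation}\label{eq:rho}
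\varrho^2=\sum_{j:\gamma_j\ne0}\gamma_j^2\exp\Big(-\frac{\varrho^2}{k^2\gamma_j^2}\Big),
\end{equation}
with $\varrho=0$ if $k=0$. A simpler quantity, which vanishes exactly when $\varrho$ does, is
\[
\Delta^2=\sum_{j\le k^2}\gamma_{(j)}^2 .
\]

\begin{lemma}[Loss Index]\label{lem:index}
For all $\gamma,\bar\gamma\in\R^d$, we have $\varrho(\gamma)\le|\gamma|$ and $\varrho(\bar\gamma)\le2\varrho(\gamma)+2|\bar\gamma-\gamma|$. If $|\gamma|$ is bounded, then $\varrho\to0$ if and only if $\Delta\to0$.
\end{lemma}

Fix an odd function $\psi$ with three bounded continuous derivatives such that $|\psi|\le1$, $0\le\psi'\le1$, and $\psi(x)=x$ for $|x|\le1/2$. For $a\in\R^d$ and $t\in[1,\infty]^d$, consider the estimator
\begin{equation}\label{eq:family}
\hat\tau(a,t)=\hat\tau_Y-\hat\nu\,\Psi_{a,t}(\hat\tau_Z/\hat\nu),\qquad
\Psi_{a,t}(y)=\sum_{j=1}^da_jt_j\,\psi(y_j/t_j),
\end{equation}
where $t_j\psi(y_j/t_j)$ means $y_j$ if $t_j=\infty$. The choice $a=0$ gives the unadjusted estimator, and $t_j\equiv\infty$ gives a linear adjustment.

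Our \emph{winsorized covariate-adjusted estimator} is $\hat\tau^\circ=\hat\tau(\hat a,\hat t)$, where
\begin{equation}\label{eq:tuning}
\hat a_j=\hat\gamma_j\mathbf 1\{|\hat\gamma_j|\le\hat c\},\qquad
\hat t_j=\max\{1,\hat c/|\hat\gamma_j|\},\qquad
\hat c=\hat\Lambda\hat\varrho/k,\qquad \hat\Lambda=1+4\|\hat\Sigma\|^{1/2}.
\end{equation}
We set $\hat c=\infty$ if $k=0$, and $\hat t_j=\infty$ if $\hat\gamma_j=0$. Thus covariates with large coefficients are dropped, and no remaining covariate can move the estimate by more than $\hat c\hat\nu$.

\section{Inference with Imbalanced Covariates}\label{sec:inf}

\subsection{Asymptotic Distribution}

\begin{theorem}[Asymptotic Normality without Balance]\label{thm:normal}
Let Assumption SRD($k$) hold and suppose that $\Delta\to0$. Then
\[
\hat\tau^\circ-\tau=\sum_iw_i(1,-\gamma')e_i+o_\P(\hat\nu),\qquad
\frac{\hat\tau^\circ-\tau}{\hat\omega\hat\nu}\dto\N(0,1),\qquad \hat\omega/\omega\pto1 .
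\]
\end{theorem}

The leading term is the one that CCFT's estimator has under exact balance. When $k=0$ we have $\Delta=0$ and $\hat\tau^\circ=\hat\tau_Y-\hat\gamma'\hat\tau_Z$. For fixed $d$ this is first-order equivalent to CCFT's estimator, and we recover their theorem for equal bandwidths. When $k\ge1$, their estimator is in general inconsistent, while $\hat\tau^\circ$ has the same limit as if nothing had jumped. The imbalanced covariates need not be detectable, since no minimal jump size is assumed.

\subsection{Valid Inference for Every $k$}

The condition $\Delta\to0$ fails when a few covariates carry much of the predictive power. Covariates may still be useful in that case. Define the \emph{gain index}
\begin{equation}\label{eq:gain}
\Gamma=\frac1k\sum_{k<j\le k+k^2}\beta_{(j)}+\Big(\sum_{j>k+k^2}\beta_{(j)}^2\Big)^{1/2},
\end{equation}
where the first term is zero if $k=0$. This is an interpolation norm between $\ell_1$ and $\ell_2$ \citep{Holm}, applied to $\beta$ after deleting its $k$ largest entries.

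To exploit it, rank the covariates by decreasing $|\hat\beta_j|$. For the first $k+k^2$, set $\hat x_j=\sgn(\hat\beta_j)/k$. For the rest, set
\[
\hat x_j=\sgn(\hat\beta_j)\min\{1/k,\,|\hat\beta_j|/\hat T\},\qquad \hat T^2=\sum_{j>k+k^2}\hat\beta_{(j)}^2,
\]
with $1/0=\infty$ and $0/0=0$. The \emph{candidates} are the pair $(\hat a,\hat t)$, the pair with $a=0$, and the pairs with $a=2^{-m}\hat x$ and $t_j\equiv1$ for $m=1,\dots,n$. For each candidate, let $\ell(a,t)$ be the smallest $\ell\le\infty$ such that
\begin{equation}\label{eq:calib}
\P\big(|G_0-\Psi_{a,t}(\delta+G_Z)|\le\ell\big)\ge1-\alpha\quad\text{for every $k$-sparse }\delta,
\end{equation}
where $(G_0,G_Z')'\sim\N(0,\hat\Sigma)$ and the data are held fixed. Let $(a^*,t^*)$ be a candidate with the smallest value, call that value $\hat\ell$, and report
\[
\hat I=\big[\hat\tau(a^*,t^*)-\hat\ell\hat\nu,\ \hat\tau(a^*,t^*)+\hat\ell\hat\nu\big].
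\]

\begin{theorem}[Coverage and Length]\label{thm:ci}
Under Assumption SRD($k$), $\liminf_n\P(\tau\in\hat I)\ge1-\alpha$, and
\[
\hat\ell\le\min\{z\omega+C\varrho^2,\ z\sigma-c\Gamma^2\}+o_\P(1),
\]
where $c,C>0$ depend only on $M$, $\alpha$ and $\psi$.
\end{theorem}

The gain comes from a comparison of orders. Subtracting a small multiple $\eta$ of a bounded increasing function of each covariate's estimated jump reduces the spread of the estimator by a term of order $\eta$. An imbalanced covariate cannot reverse the sign of that term, and the bias it causes affects two-sided coverage only at order $\eta^2$. The argument is in the spirit of the risk perturbations of \citet{Stein}.

\subsection{Asymptotic Efficiency}

Since $nh^7\to0$, any interval can be shortened by enlarging the bandwidth, so optimality has to be judged at a given $h$. Call a possibly randomized procedure \emph{local} if it uses the data only through the scores, $\hat\tau_S$ and $\hat\Sigma$. If $K$ is the uniform kernel, a local procedure may also use all observations with $|X_i|\le h$ in any way. It may depend on the true $\Sigma$.

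Fix $f$ and a sequence of matrices $\Sigma$ with eigenvalues in $[1/M,M]$. Let $\mathcal P_n(\Sigma)$ be the set of distributions that satisfy Assumption SRD($k$) with $\Sigma_+=\Sigma_-=\Sigma$, and let $\leb$ denote Lebesgue measure.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $C_n$ be local confidence sets such that $\liminf_n\inf_{\mathcal P_n(\Sigma)}\P(\tau\in C_n)\ge1-\alpha$, and put $L_n=\sup_{\mathcal P_n(\Sigma)}\E[\leb(C_n)]/(2\nu_n)$. Then:
\begin{enumerate}
\item[(a)] $L_n\ge z\omega+c\varrho^2-o(1)$, where $c>0$ depends only on $M$ and $\alpha$;
\item[(b)] if $\Gamma\to0$, then $L_n\ge z\sigma-o(1)$.
\end{enumerate}
\end{theorem}

The theorem also applies to any deterministic bound on the length that holds with probability tending to one uniformly. To see this, replace the set by the empty set whenever it exceeds the bound. Theorems~\ref{thm:normal}--\ref{thm:lower} therefore have three consequences.

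First, in units of $\nu_n$ and up to $o(1)$, the smallest attainable excess half-length over CCFT's benchmark is of exact order $\varrho^2$. This holds for all $d$, $k$ and $\Sigma$ allowed by the assumption, with no logarithmic gap.

Second, a local estimator satisfying the conclusion of Theorem~\ref{thm:normal} uniformly over $\mathcal P_n(\Sigma)$ exists \emph{if and only if} $\Delta\to0$. For necessity, apply part (a) to that estimator plus or minus $z\omega\nu_n$, and use Lemma~\ref{lem:index}.

Third, a uniformly valid local interval can be shorter than the unadjusted one by a nonvanishing fraction \emph{if and only if} $\Gamma$ is bounded away from zero. Taking $k=d$ gives $\Gamma=0$, so some restriction on the imbalance is indispensable.

\section{Illustrations}\label{sec:ex}

\paragraph{A fixed set of covariates.} Let $d$, $k$ and $\Sigma$ be fixed. Then $\Gamma>0$ exactly when more than $k$ entries of $\beta$ are nonzero. Suppose, for instance, that ten covariates are each correlated with the outcome and that as many as nine may be imbalanced. The interval $\hat I$ is uniformly valid and strictly shorter in the limit than the unadjusted interval. CCFT's full gain is out of reach, however, because $\varrho>0$ whenever $k\ge1$ and $\gamma\ne0$.

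\paragraph{Many equally important covariates.} Let $d\to\infty$, $k\ge1$, $\Sigma_{ZZ}=I$ and $|\gamma_j|=R/\sqrt d$ for a fixed $R>0$. Solving \eqref{eq:rho} gives
\[
\varrho^2\asymp\frac{k^2}{d}\log\Big(1+\frac d{k^2}\Big),
\]
and $\Gamma\to0$ if and only if $k/\sqrt d\to\infty$. Thus $o(\sqrt d)$ imbalanced covariates cost nothing, and a number of order $\sqrt d$ costs part of the gain. Any larger order removes the gain entirely, even when almost all covariates are balanced.

\paragraph{Decaying coefficients.} Let $d\to\infty$, $\Sigma_{ZZ}=I$, and $\gamma_{(j)}=Rj^{-s}$ for $j\le d$, with $s>1/2$. Full efficiency fails for every $k\ge1$. A nonvanishing gain is available if and only if $k$ stays bounded.

\section{Conclusion}\label{sec:con}

Exact balance can be replaced by a bound on the number of imbalanced covariates, and two explicit indices determine how much of the value of covariate adjustment remains. The analysis has limits. It covers sharp designs with independent observations and a common bandwidth. When $d$ grows, the eigenvalue bound excludes strong common factors among the covariates. We determine the order of the optimal excess length but not its constant, and we report no simulations. The estimator $\hat\tau^\circ$ requires only the solution of one scalar equation, but the calibration \eqref{eq:calib} searches over sparse vectors and may be expensive for large $k$.

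\appendix
\section{Proofs}

Constants $c,C>0$ depend only on $M$, $\alpha$ and $\psi$, and may change between lines. The standard normal density is $\phi$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $G\sim\N(0,V)$ and $U$ is Lipschitz, then $\V[U(G)]\le\|V\|\,\E|\nabla U(G)|^2$ \citep[Theorem 3.20]{BLM}.
\item[(F2)] If $A_l$ are independent, centered, symmetric $p\times p$ matrices with $\|A_l\|\le B$ and $\|\sum\E A_l^2\|\le v$, then $\P(\|\sum A_l\|\ge s)\le2p\exp\{-s^2/(2v+2Bs/3)\}$ \citep[Theorem 1.4]{Tropp}.
\item[(F3)] For densities $p_0,p_1$, let $\chi^2=\int p_1^2/p_0-1$. Then $\int|p_1-p_0|\le(\chi^2)^{1/2}$ and $\int\min(p_0,p_1)\ge1/(2+2\chi^2)$ \citep[Section 2.4]{Tsy}. Adding the same independent noise to both laws does not increase $\chi^2$. If $p_0$ is $\N(m,I/M)$ and $p_1$ is a mixture of $\N(\delta,I/M)$, then $1+\chi^2=\E\exp\{M(\delta-m)'(\tilde\delta-m)\}$, where $\tilde\delta$ is an independent copy of $\delta$.
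\end{enumerate}

\subsection{Proof of Lemma \ref{lem:rep}}

For $X_i\ge0$,
\[
w_i=\frac{1}{nh}(1,0,0)\hat H^{-1}r(X_i/h)K(X_i/h),\qquad
\hat H=\frac1{nh}\sum_{X_l\ge0}r(X_l/h)r(X_l/h)'K(X_l/h),
\]
and the weights on the left are the mirror image with the sign reversed. By Chebyshev's inequality, $\hat H\pto f(0)H$. Hence $\max|w_i|=O_\P(1/(nh))$ and $\sum|w_i|=O_\P(1)$, and on each side $nh\sum w_i^2\pto\int_0^1\kappa^2/f(0)$. This proves the claims about $\hat\nu$ and $\max|w_i|$. With part (c) of the assumption it also gives $\|\Sigma_n-\Sigma\|\pto0$. The weights reproduce quadratics on each side, so
\[
|b|\le M\sqrt d\,h^3\sum|w_i|/\hat\nu=O_\P\big((dnh^7)^{1/2}\big)=o_\P(1).
\]

Now condition on the scores. The number $m$ of quadruples on a given side satisfies $m/(nh)\pto f(0)/4$. Their contrasts are independent, and each equals $\sum u_ie_i$ plus a fixed vector of squared norm at most $Cdh^6=o(1)$. Therefore $\|\E DD'-\Sigma_\pm\|=o(1)$ uniformly over quadruples, $\E(v'D)^4\le C$ for unit $v$, and $\E|D|^4\le Cd^2$. By the Cauchy--Schwarz and Markov inequalities,
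\[
\E\big[(v'D)^2\mathbf 1\{|D|^2>B_n\}\big]\le Cd/B_n\to0 .
\]
The centered truncated summands have norm at most $B_n$, and the sum of their expected squares has norm at most $CmB_n$. By (F2), for fixed $\eta\in(0,1)$ their average exceeds $\eta$ in norm with probability at most $2(d+1)\exp(-c\eta^2m/B_n)$. This tends to zero because $nh/\{B_n\log(d+1)\}\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:index}}

Assume $k\ge1$ and $\gamma\neq0$ where needed; the other cases are immediate. Write $F(\gamma,s)$ for the right side of \eqref{eq:rho} with $s$ in place of $\varrho$. It is continuous and nonincreasing in $s$, and at most $|\gamma|^2$. So the solution exists, is unique, and is at most $|\gamma|$.

For each $j$, either $|\bar\gamma_j|\le2|\gamma_j|$ or $|\bar\gamma_j|\le2|\bar\gamma_j-\gamma_j|$. Hence $F(\bar\gamma,2s)\le4F(\gamma,s)+4|\bar\gamma-\gamma|^2$. At $s=\varrho(\gamma)+|\bar\gamma-\gamma|$ the right side is at most $(2s)^2$, so $\varrho(\bar\gamma)\le2s$.

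Equation \eqref{eq:rho} implies
\begin{equation}\label{eq:large}
\sum_{j:|\gamma_j|>\varrho/k}\gamma_j^2\le e\varrho^2 ,
\end{equation}
and therefore $\Delta^2\le(1+e)\varrho^2$. Conversely, $\gamma_{(j)}\le\Delta/k$ for $j>k^2$, so $\varrho^2\le\Delta^2+|\gamma|^2\exp(-\varrho^2/\Delta^2)$. These two inequalities give the last claim. \qed

\subsection{Three Auxiliary Lemmas}

Let $\mathcal F$ be generated by the scores and by the observations with $|X_i|>h$. Given $\mathcal F$, the errors $e_i$ inside the window are independent and centered, and $\hat\Sigma$ and all tuning parameters are fixed. By Lemma~\ref{lem:rep}, we may work on the $\mathcal F$-measurable event that $\hat\Sigma$, $\Sigma_n$ and the conditional variances inside the window have eigenvalues in $[1/(2M),2M]$, and that $\|\Sigma_n\|\le2\|\hat\Sigma\|$. On this event $|\hat\gamma|\le C$ and $|\hat x|^2\le3$, and every candidate satisfies
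\begin{equation}\label{eq:class}
|a|\le C,\qquad k\max_j|a_j|\le C .
\end{equation}
Since $t_j\ge1$, the first three derivatives of the $j$th summand of $\Psi_{a,t}$ are bounded by $C|a_j|$.

The first lemma uses Lindeberg's replacement method.

\begin{lemma}\label{lem:lind}
Let $U(y)=\sum_{j=0}^d\varphi_j(y_j)$ be $\mathcal F$-measurable, where the first three derivatives of $\varphi_j$ are bounded by $A_j$ and $\sum A_j^2\le C$. Let $g$ have its first three derivatives bounded by one, and let $G\sim\N(0,\Sigma_n)$ given $\mathcal F$. With $\bar v=\max|w_i|/\hat\nu$,
\[
\big|\E[g(U(\xi))|\mathcal F]-\E[g(U(G))|\mathcal F]\big|\le C(\sqrt d\,\bar v+d\bar v^2)=o_\P(1).
\]
\end{lemma}

\begin{proof}
Put $v_i=w_i/\hat\nu$. Replace the summands $v_ie_i$ one at a time by independent Gaussian vectors with the same variance. Condition on the sum $y$ of the other summands, and let $x$ be either version of the $i$th. Then $U(y+x)-U(y)=L+Q+R$, where
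\[
L=\sum_j\varphi_j'(y_j)x_j,\qquad Q=\tfrac12\sum_j\varphi_j''(y_j)x_j^2,\qquad |R|\le\sum_jA_j|x_j|^3 .
\]
We have $\sum A_j\le C\sqrt d$. Part (d) of the assumption and Minkowski's inequality give
\[
\E L^4\le Cv_i^4,\qquad \E Q^2\le Cdv_i^4,\qquad \E|R|\le C\sqrt d\,|v_i|^3 .
\]
With $g$ and its derivatives evaluated at $U(y)$,
\[
g(U(y+x))=g+g'(L+Q)+\tfrac12g''L^2+O\big(|R|+|LQ|+Q^2+|L|^3\big).
\]
The expectations of the explicit terms are the same for both versions of $x$. The remainder has expectation at most $C(\sqrt d|v_i|^3+dv_i^4)$. Sum over $i$ and use $\sum v_i^2=1$.
\end{proof}

\begin{lemma}\label{lem:wins}
Let $G_Z\sim\N(0,V)$ with $8\|V\|\le\hat\Lambda^2$. For every $k$-sparse $\delta$, with the data held fixed,
\[
\E\big(\hat\gamma'G_Z-\Psi_{\hat a,\hat t}(\delta+G_Z)\big)^2\le C\hat\varrho^2 .
\]
\end{lemma}

\begin{proof}
The difference is zero if $k=0$ or $\hat\gamma=0$. Otherwise split the sum over $j$ into three parts.

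The dropped coordinates have $|\hat\gamma_j|>\hat c\ge\hat\varrho/k$. By \eqref{eq:large}, their contribution has second moment at most $e\|V\|\hat\varrho^2$.

At most $k$ retained coordinates have $\delta_j\ne0$. Each contributes a term with $L^2$ norm at most $\hat c(1+\|V\|^{1/2})$, so their sum has $L^2$ norm at most $C\hat\varrho$.

The remaining coordinates contribute $\sum_j\hat\gamma_j\{G_j-\hat t_j\psi(G_j/\hat t_j)\}$, which has mean zero because $\psi$ is odd. Here $\hat t_j=\hat\Lambda\hat\varrho/(k|\hat\gamma_j|)$. By (F1) and \eqref{eq:rho}, the variance is at most
\[
\|V\|\sum_j\hat\gamma_j^2\,\P(|G_j|>\hat t_j/2)\le2\|V\|\sum_j\hat\gamma_j^2\exp\Big(-\frac{\hat t_j^2}{8\|V\|}\Big)\le2\|V\|\hat\varrho^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cov}
Let $(a,t)$ satisfy \eqref{eq:class}, let $\delta$ be $k$-sparse, and put $U(y)=y_0-\Psi_{a,t}(\delta+y_Z)$. If $N$ is a standard normal vector, then with the data held fixed,
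\[
\E\big(U(\Sigma_n^{1/2}N)-U(\hat\Sigma^{1/2}N)\big)^2\le C\|\Sigma_n-\hat\Sigma\| .
\]
\end{lemma}

\begin{proof}
Let $G=\Sigma_n^{1/2}N$, $\hat G=\hat\Sigma^{1/2}N$ and $\eta=\|\Sigma_n^{1/2}-\hat\Sigma^{1/2}\|$, so that $\eta^2\le\|\Sigma_n-\hat\Sigma\|$. Each $G_j-\hat G_j$ has $L^2$ norm at most $\eta$. By oddness, only coordinates with $\delta_j\ne0$ contribute to the mean of $U(G)-U(\hat G)$, which is therefore at most $k\max|a_j|\,\eta\le C\eta$ in absolute value.

The gradient of the difference with respect to $N$ has norm at most $\eta|\nabla U(G)|+C|\nabla U(G)-\nabla U(\hat G)|$. Here $|\nabla U|\le C$, and $\E|\nabla U(G)-\nabla U(\hat G)|^2\le C\sum a_j^2\eta^2$. Now apply (F1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}

Put $\delta=\tau_Z/\hat\nu$, which is $k$-sparse and $\mathcal F$-measurable. By \eqref{eq:class}, $\Psi_{a,t}$ is $C$-Lipschitz. Lemma~\ref{lem:rep} then gives, uniformly over the candidates,
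\begin{equation}\label{eq:basic}
\frac{\hat\tau(a,t)-\tau}{\hat\nu}=\xi_0-\Psi_{a,t}(\delta+\xi_Z)+O(|b|).
\end{equation}
For $(\hat a,\hat t)$, the right side equals
\[
(\xi_0-\gamma'\xi_Z)+(\gamma-\hat\gamma)'\xi_Z+\big\{\hat\gamma'\xi_Z-\Psi_{\hat a,\hat t}(\delta+\xi_Z)\big\}+o_\P(1).
\]
The second term has conditional mean zero and conditional variance at most $C|\hat\gamma-\gamma|^2\pto0$.

For the third term, apply Lemma~\ref{lem:lind} with $g$ proportional to $1-e^{-x^2}$, which is at most $x^2$. Then apply Lemma~\ref{lem:wins} with $V$ the covariate block of $\Sigma_n$; this is allowed because $8\|\Sigma_n\|\le16\|\hat\Sigma\|\le\hat\Lambda^2$. The conditional expectation of $g$ at the third term is thus at most $C\hat\varrho^2+o_\P(1)$. Lemma~\ref{lem:index} gives $\hat\varrho\pto0$, so the third term is $o_\P(1)$.

The first term is a sum of conditionally independent centered variables. Its conditional variance is $\omega^2+o_\P(1)$, where $\omega^2\ge1/M$, and the fourth moments of its summands add up to at most $C\bar v^2\pto0$. Lyapunov's theorem and the consistency of $\hat\Sigma$ complete the proof. \qed

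\subsection{Proof of Theorem \ref{thm:ci}}

Let $G\sim\N(0,\hat\Sigma)$. We can write $G_0=\hat\gamma'G_Z+\hat\omega\epsilon$, with $\epsilon$ standard normal and independent of $G_Z$. Since $\hat\omega^2\ge1/(2M)$, for all $a$, $t$ and $\delta$,
\begin{equation}\label{eq:anti}
G_0-\Psi_{a,t}(\delta+G_Z)\ \text{ has a density bounded by }C .
\end{equation}

\emph{Coverage.} Fix $\eta\in(0,1)$. Choose $g$ between the indicators of $\{|x|\le\hat\ell-\eta\}$ and $\{|x|\le\hat\ell\}$, with its first three derivatives bounded by $C\eta^{-3}$. By \eqref{eq:basic} and Lemmas~\ref{lem:lind} and~\ref{lem:cov},
\[
\P(\tau\in\hat I|\mathcal F)\ge\E\,g\big(G_0-\Psi_{a^*,t^*}(\delta+G_Z)\big)-o_\P(1),
\]
where the expectation is over $G$. By \eqref{eq:calib} and \eqref{eq:anti}, the right side is at least $1-\alpha-C\eta-o_\P(1)$. Take expectations and let $\eta\to0$.

It remains to bound $\hat\ell$. We have $\hat\varrho\le2\varrho+o_\P(1)$ by Lemma~\ref{lem:index}, and $|\hat\Gamma-\Gamma|\le2|\hat\beta-\beta|$ because sorting is a Euclidean contraction. So it suffices to prove the bounds at $\hat\Sigma$, and we drop hats for the rest of the proof, keeping $\hat\ell$ for the minimal half-length. The candidate $a=0$ gives $\hat\ell\le z\sigma$.

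\emph{The bound $z\omega+C\varrho^2$.} For the candidate \eqref{eq:tuning}, $G_0-\Psi(\delta+G_Z)=\omega\epsilon+R$. Here $R$ is independent of $\epsilon$, and $\E R^2\le C\varrho^2$ by Lemma~\ref{lem:wins}. The map $s\mapsto\P(|\omega\epsilon+s|\le\ell)$ is even, with second derivative bounded by $C$. The probability in \eqref{eq:calib} is therefore at least $2\Phi(\ell/\omega)-1-C\varrho^2$. When $\varrho$ is below a small constant, this is at least $1-\alpha$ at $\ell=z\omega+C'\varrho^2$ for a suitable constant $C'$. For larger $\varrho$, use $\hat\ell\le z\sigma$ and enlarge $C'$.

\emph{The bound $z\sigma-c\Gamma^2$.} We first show that for every set $A$ of at most $k$ indices,
\begin{equation}\label{eq:signal}
\sum_{j\notin A}x_j\beta_j\ge\Gamma/2 .
\end{equation}
The products $x_j\beta_j$ are nonnegative and ordered like $|\beta_j|$, so the worst $A$ holds the $k$ largest. If $k=0$ or $\beta_{(k+k^2+1)}\le T/k$, the remaining sum equals $\Gamma$. Otherwise the first term of \eqref{eq:gain} is at least $k\beta_{(k+k^2+1)}>T$, so that term alone is at least $\Gamma/2$.

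Write $G_Z=\beta G_0/\sigma^2+\tilde G$, where $\tilde G$ is independent of $G_0$ and its variance has eigenvalues in $[1/(2M),2M]$. Fix a $k$-sparse $\delta$ with support $A$, and define the random function
\[
u(s)=\sum_jx_j\,\psi\big(\delta_j+\tilde G_j+\beta_js/\sigma^2\big).
\]
It satisfies $0\le u'\le C$. By oddness $|\E u(0)|\le\sum_{j\in A}|x_j|\le1$, and $\V[u(0)]\le C$ by (F1). Hence $\E u(\pm z\sigma)^2\le C$. Also, $\E\psi'(\tilde G_j+y)\ge\P(|\tilde G_j+y|\le1/2)\ge c$ for $|y|\le z|\beta_j|/\sigma$. Every summand of $u$ is nondecreasing, so discarding those in $A$ and using \eqref{eq:signal} gives
\begin{equation}\label{eq:slope}
\E[u(z\sigma)-u(-z\sigma)]\ge c\Gamma .
\end{equation}

For the candidate with $a=\eta x$ and $t_j\equiv1$, the variable in \eqref{eq:calib} is $G_0-\eta u(G_0)$. If $\eta$ is below a small constant, the map $s\mapsto s-\eta u(s)$ has derivative in $[1/2,1]$. Let $s_\pm$ be the points where it equals $\pm z\sigma$. Then $|s_\pm\mp z\sigma|\le2\eta|u(\pm z\sigma)|$, and consequently
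\[
s_\pm=\pm z\sigma+\eta u(\pm z\sigma)+O\big(\eta^2|u(\pm z\sigma)|\big).
\]
Conditioning on $\tilde G$ and expanding $\Phi$, the probability in \eqref{eq:calib} at $\ell=z\sigma$ equals
\[
\E\big[\Phi(s_+/\sigma)-\Phi(s_-/\sigma)\big]
=1-\alpha+\frac{\eta\phi(z)}{\sigma}\E[u(z\sigma)-u(-z\sigma)]+O(\eta^2).
\]
By \eqref{eq:slope}, this is at least $1-\alpha+c_1\eta\Gamma-C_1\eta^2$, uniformly in $\delta$.

Since $\Gamma\le C$, we can take $\eta=2^{-m}\in(c_2\Gamma/2,c_2\Gamma]$ for a sufficiently small constant $c_2$. If this needs $m>n$, or if $\Gamma=0$, then $\Gamma\le C2^{-n}$ and the bound $\hat\ell\le z\sigma$ suffices. Otherwise the probability is at least $1-\alpha+c\Gamma^2$. By \eqref{eq:anti}, $\ell$ can then be reduced by $c'\Gamma^2$ without violating \eqref{eq:calib}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Step 1: reduction to a Gaussian shift.}
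Consider the subfamily $S_i=\tau_S\,\chi_n(X_i)+e_i$, where $e_i\sim\N(0,\Sigma)$ is independent of $X_i$, $\tau\in\R$, and $\tau_Z$ is $k$-sparse. The function $\chi_n$ is quadratic on each side of zero and has a unit jump there, so this subfamily lies in $\mathcal P_n(\Sigma)$. Given the scores, $\hat\Sigma$ is independent of the window data, and its law does not depend on $\tau_S$.

For a general kernel take $\chi_n(x)=\mathbf 1\{x\ge0\}$. Given the scores, $\hat\tau_S\sim\N(\tau_S,\nu_X^2\Sigma)$ with $\nu_X=\hat\nu$.

For the uniform kernel, $\kappa$ is itself quadratic on each side, and its reproducing property gives $\int\kappa^2=\kappa(0+)-\kappa(0-)$. Take $\chi_n(x)=\kappa(x/h)/\int\kappa^2$, extended polynomially beyond the window. Given the scores, the least squares estimator of $\tau_S$ in this subfamily is sufficient for the window data. It is $\N(\tau_S,\nu_X^2\Sigma)$ with $\nu_X^{-2}=\sum_{|X_i|\le h}\chi_n(X_i)^2$.

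In both cases $\nu_X/\nu_n\pto1$. Choose constants $\nu_n'$ with $\nu_n'/\nu_n\to1$ and $\P(\nu_X\ge\nu_n')\to1$. Starting from one draw from $\N(\tau_S,\nu_n'^2\Sigma)$, we can simulate the scores, add Gaussian noise to reach the variance $\nu_X^2\Sigma$, simulate the remaining inputs, and apply $C_n$. When $\nu_X<\nu_n'$ or $\nu_X$ is undefined, we return the empty set. This lowers coverage by $o(1)$ uniformly and does not increase expected length.

Sparsity is unaffected by rescaling. It therefore suffices to prove (a) and (b), with $\nu_n=1$, for randomized confidence sets $\mathcal C$ for $\theta$ in the model
\[
W=(\theta,\delta')'+G,\qquad G\sim\N(0,\Sigma),\qquad \theta\in\R,\quad\delta\ \text{$k$-sparse},
\]
whose coverage is at least $1-\alpha-o(1)$.

\paragraph{Step 2: a Bayesian bound.}
This step adapts the classical argument for expected length \citep{Pratt}. Draw $\delta$ from a prior on $k$-sparse vectors, independently of $G$. Let $q(g,y)$ be the density of $(G_0,W_Z)$ and $q(y)$ the density of $W_Z$. For $\lambda>0$ and a density $p$ on $\R$, put
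\[
j_\lambda(p)=\int(\lambda p-1)_+,\qquad
J_\lambda(q)=\iint\big(\lambda q(g,y)-q(y)\big)_+dg\,dy=\E\,j_\lambda\big(q(\cdot|W_Z)\big).
\]
We claim that
\begin{equation}\label{eq:bayes}
\sup_{\theta,\delta}\E\leb(\mathcal C)\ge\lambda\inf_{\theta,\delta}\P(\theta\in\mathcal C)-J_\lambda(q).
\end{equation}
Let $\theta$ be uniform on $[-R,R]$ and independent of $(\delta,G)$. Minimizing pointwise over whether each $s\in[-R,R]$ belongs to $\mathcal C$ shows that the prior mean of $\leb(\mathcal C)-\lambda\mathbf 1\{\theta\in\mathcal C\}$ is at least
\[
-\frac1{2R}\int_{-R}^R\iint\Big(\lambda q(g,y)-\int_{-R}^Rq(g+s-s',y)\,ds'\Big)_+dg\,dy\,ds .
\]
Substitute $s=Rv$ and let $R\to\infty$. By dominated convergence the limit is $-J_\lambda(q)$, which proves \eqref{eq:bayes}.

The functional $j_\lambda$ is convex and translation invariant, and
\begin{equation}\label{eq:jnormal}
j_\lambda\big(\N(0,s^2)\big)=\lambda(1-\alpha)-2zs\qquad\text{when }\lambda=s/\phi(z).
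\end{equation}
We also have
\begin{equation}\label{eq:jlip}
|J_\lambda(q)-J_\lambda(\tilde q)|\le2\lambda\iint|q-\tilde q| .
\end{equation}
To see this, bound $J_\lambda(\tilde q)$ below by integrating $\lambda\tilde q(g,y)-\tilde q(y)$ over the set $\{\lambda q(g,y)>q(y)\}$, whose sections in $g$ have measure at most $\lambda$. Then exchange $q$ and $\tilde q$.

\paragraph{Step 3: part (a).}
Take $\lambda=\omega/\phi(z)$ and $j_0=j_\lambda(\N(0,\omega^2))$. Given $(W_Z,\delta)$, the law of $G_0$ is $\N(\gamma'W_Z-\gamma'\delta,\omega^2)$. By \eqref{eq:bayes} and \eqref{eq:jnormal}, it suffices to find a prior with $J_\lambda\le j_0-c\varrho^2$. If $\varrho=0$, take $\delta=0$. Assume from now on that $\varrho>0$.

We first show that for $s>0$,
\begin{equation}\label{eq:gap}
j_\lambda\big(\tfrac12\N(0,\omega^2)+\tfrac12\N(-s,\omega^2)\big)\le j_0-c\min(s^2,1).
\end{equation}
Since $\omega^2\in[1/M,M]$, we may rescale to $\omega=1$. Put $f_1(x)=\lambda\phi(x)-1$ and $f_2(x)=\lambda\phi(x+s)-1$. The decrease in $j_\lambda$ equals the integral of $\frac12\min(|f_1|,|f_2|)$ over the set where $f_1$ and $f_2$ have opposite signs. With $m=\min(s,z)$, we have $f_1\ge cm$ and $f_2\le-cm$ on $[z-2m/3,z-m/3]$. This proves \eqref{eq:gap}.

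We now build the prior by the second-moment method, as in \citet{CCTs}. For each $j$ with $\gamma_j\ne0$, let
\[
s_j=\frac{\varrho}{k|\gamma_j|},\qquad T_j=\max(s_j,1),\qquad \pi_j=\frac{|\gamma_j|e^{-s_j^2}}{T_j\varrho}.
\]
Then $|\gamma_j|T_j=\max(\varrho/k,|\gamma_j|)$, which lies in $[\varrho/k,\sqrt e\varrho]$ by \eqref{eq:large}. Equation \eqref{eq:rho} gives
\[
\pi_j\le1,\qquad\sum_j\pi_j\le k,\qquad\sum_j\pi_j|\gamma_j|T_j=\varrho,\qquad\sum_j\pi_j^2e^{T_j^2}\le e .
\]
Make $k$ independent draws. Each selects $j$ with probability $\pi_j/k$, and selects nothing with the remaining probability. Let $I_j$ indicate that $j$ is selected at least once. Set $\delta_j=\sgn(\gamma_j)T_jI_j/\sqrt M$, and $\delta_j=0$ if $\gamma_j=0$. This vector is $k$-sparse. Moreover, $\E I_j\ge1-e^{-\pi_j}\ge\pi_j/2$, and a union bound gives $\E\prod_{j\in A}I_j\le\prod_{j\in A}\pi_j$ for every set $A$.

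The variable $\Theta=\sqrt M\gamma'\delta\ge0$ thus has $\E\Theta\ge\varrho/2$ and $\E\Theta^2\le(1+\sqrt e)\varrho^2\le3\varrho^2$. By the Paley--Zygmund inequality, $\P(\Theta\ge\varrho/4)\ge1/48$. For an independent copy $\tilde\delta$, expanding the product gives
\[
\E e^{M\delta'\tilde\delta}=\E\prod_j\big\{1+(e^{T_j^2}-1)I_j\tilde I_j\big\}\le\prod_j\big(1+\pi_j^2e^{T_j^2}\big)\le e^e .
\]
Let $Q$ be the law of $\delta$ given $\Theta\ge\varrho/4$. Let $p_0$ and $p_1$ be the densities of $W_Z$ under $\delta=0$ and $\delta\sim Q$. Since $\Sigma_{ZZ}-I/M$ is positive semidefinite, (F3) gives $1+\chi^2\le48^2e^e$, and hence $\int\min(p_0,p_1)\ge c$.

Use the prior that gives probability $1/2$ each to $\delta=0$ and to $Q$. Given $W_Z$, both components have posterior weight at least $\mu=\min(p_0,p_1)/(p_0+p_1)$. So $q(\cdot|W_Z)$ is a mixture of two parts. The first has weight $2\mu$ and is an average of translates of the pairs in \eqref{eq:gap}, with $s\ge\varrho/(4\sqrt M)$. The second is a mixture of normal laws with variance $\omega^2$. By convexity, and because $\varrho\le|\gamma|\le C$,
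\[
J_\lambda(q)\le j_0-c\varrho^2\,\E[2\mu]=j_0-c\varrho^2\int\min(p_0,p_1)\le j_0-c'\varrho^2 .
\]

\paragraph{Step 4: part (b).}
Take $\lambda=\sigma/\phi(z)$. Fix $L>0$ and let $V=\sigma LN$, with $N$ standard normal and independent of $G$. Consider first the vector $\delta^\star=-V\beta/\sigma^2$, which need not be sparse, and let $q^\star$ be the corresponding density. Under this prior,
\[
W_Z=\beta(G_0-V)/\sigma^2+\tilde G,
\]
where $\tilde G=G_Z-\beta G_0/\sigma^2$ is independent of $(G_0,V)$. Conditioning on $(G_0-V,\tilde G)$ and using Jensen's inequality,
\begin{equation}\label{eq:ideal}
J_\lambda(q^\star)\le j_\lambda\Big(\N\Big(0,\frac{\sigma^2L^2}{1+L^2}\Big)\Big)\le\lambda(1-\alpha)-2z\sigma+\epsilon_L,
\end{equation}
where $\epsilon_L\to0$ as $L\to\infty$, uniformly in $n$.

We construct a $k$-sparse prior whose density $q$ satisfies $\iint|q-q^\star|\to0$. By dominated convergence, it is enough to do this conditionally on each value of $N$. By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. Let $\beta^{[m]}$ keep the $m$ largest entries of $\beta$ in absolute value and set the rest to zero. Shifting $\N(0,\Sigma)$ by a vector $v$ changes it by at most $C|v|$ in total variation.

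If $k$ is constant, then $|\beta-\beta^{[k]}|\le(k+1)\Gamma\to0$, so $\delta=-V\beta^{[k]}/\sigma^2$ works.

If $k\to\infty$, put $\bar\beta=\beta^{[k+k^2]}$ and $m=-V\bar\beta/\sigma^2$. Then $|\beta-\bar\beta|\le\Gamma$, so $|m-\delta^\star|\to0$. Also
\[
\eta_n^2:=\frac1k\sum_j|\bar\beta_j|\le\frac{|\beta|}{\sqrt k}+\Gamma\to0 .
\]
If $\eta_n=0$, take $\delta=0$. Otherwise round each $m_j$ independently to one of its two neighbors in $\eta_n\mathbb Z$, with probabilities that preserve the mean, and call the result $\delta_j$. Then
\[
\P(\delta_j\ne0)\le|m_j|/\eta_n,\qquad|\delta_j-m_j|\le\eta_n,\qquad\V[\delta_j]\le\eta_n|m_j| .
\]
By Markov's inequality, $\delta$ fails to be $k$-sparse with probability at most $|V|\eta_n/\sigma^2\to0$. For large $n$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
\E e^{M(\delta-m)'(\tilde\delta-m)}\le\prod_j\big(1+M^2\eta_n^2m_j^2\big)\le e^{M^2\eta_n^2|m|^2}\to1 .
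\]
Since $\Sigma-I/M$ is positive semidefinite, (F3) shows that the total variation distance between $(G_0,\delta+G_Z)$ and $(G_0,m+G_Z)$ tends to zero. Resetting $\delta$ to zero whenever it is not $k$-sparse gives the required prior.

Combining \eqref{eq:bayes}, \eqref{eq:jlip} and \eqref{eq:ideal} gives $\sup\E\leb(\mathcal C)\ge2z\sigma-\epsilon_L-o(1)$. Let $L\to\infty$. \qed

\end{document}
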